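# How Long an Auto-Regressive Lag Can Be Selected: Sharp Exponents 1/7 and 1/6 under $\ell_1$ Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ consecutive observations from a linear regression with stationary Gaussian autoregressive errors. At most $n$ autoregressive coefficients are nonzero, and their absolute sum is bounded away from one. We ask how long an active lag can be if the set of active lags is to be recovered exactly.

Take any spike-and-slab prior on this class that has a point-mass spike and treats all lag positions alike. For every lag set that reaches beyond $\exp(n^{1/7}\log^3n)$, the expected posterior probability of that set tends to zero when it is the true set and the other parameters are drawn from the prior. The exponent is sharp. We construct a lag set reaching $\exp(n^{1/7-o(1)})$ that is selected consistently, under a positive slab and a cap on the number of lags that are both tuned to $n$. For confidence sets with uniform coverage, the corresponding sharp exponent is $1/6$. Both constructions allow $s$ unknown features among $p$ candidates when $s\log(2p)\le\sqrt n$.

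## 1 Introduction

Regression with autocorrelated errors describes a response that is driven both by observed features and by persistent shocks. With lagged features included among the columns of a fixed $n\times p$ matrix $\mathbf X$, the model is

$$
\mathbf y=\mathbf X\boldsymbol\beta+(e_1,\dots,e_n)^T,\qquad e_t=\sum_{l=1}^q\phi_le_{t-l}+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}N(0,\sigma^2),\tag{1}
$$

where $(e_t)_{t\in\mathbb Z}$ is stationary. Lag selection is the recovery of $S=\{l:\phi_l\ne0\}$.

Wang, Li and Tsai [13] selected features and lags in (1) by the lasso. Manna and Ghosh [8], building on Chen and Walker [3], placed spike-and-slab priors on both. They state selection consistency for $\log p=o(n)$, and their introduction announces an exponential range for the error lags as well. Their formal setting, however, has $q<n$. Their likelihood also starts the errors from zero, so lags of length $n$ or more do not enter it.

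The other guarantees known to us also need a record longer than the longest lag. This includes the lasso results in [1, 9]. Kazemipour et al. [6] allow far fewer regression equations than $q$, but they observe about $q$ further initial values. For discrete chains, Ost and Takahashi [10] allow an order equal to any fixed fraction of $n$ below one.

This restriction may seem unavoidable, since a single lag of length at least $n$ makes the observed errors white. Several long lags can nevertheless reveal one another. If $L_1+L_2-L_3$ is small, the three lags contribute about $2\phi_{L_1}\phi_{L_2}\phi_{L_3}$ to the autocorrelation at that short distance. We determine how far such effects can reach when $\sum_l|\phi_l|$ is bounded away from one and at most $n$ lags are active.

| Criterion | Fails for every lag set with $\log\max S$ at least | Succeeds for some lag set with $\log\max S$ at least |
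|---|---|---|
| Posterior consistency, all positions treated alike | $n^{1/7}\log^3n$ | $n^{1/7}/(2\log^{13}n)$ |
| A uniformly valid confidence set reduces to $\{S\}$ | $n^{1/6}\log^3n$ | $n^{1/6}/(2\log^{13}n)$ |

The negative results allow coefficients of any signs and sizes within this class. The positive results use a class with at most $k$ lags and coefficients in $[\varepsilon,2\varepsilon]$, for specified sequences $k$ and $\varepsilon$. Competing models may place their lags anywhere up to $q$. Thus the range $\log p=o(n)$ for features has no counterpart for active lags, although lags far longer than any power of $n$ can sometimes be found exactly.

The exponents have a simple explanation. Place lags on $K$ scales, each twice the previous one. Stability forces coefficients of size about $1/K$, so a relation between adjacent scales carries about $n/K^6$ units of information. To certify the relation, this must exceed one. To convince the posterior, it must exceed the logarithm of the number of competing placements, which is about $K$. The proofs show that no other arrangement does better, and that no competing model in the class can imitate a randomized version of this one.

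Several ingredients are borrowed. Preserving additive relations by Dirichlet approximation is the rectification idea of additive number theory [2], where doubling chains are a standard extremal example [7]. Recovering a set from its differences is the turnpike problem [12]. The counting argument in Lemma 3, including its random thinning, is modelled on compression arguments in cryptography [4, 5].

Section 2 gives the model and conditions. Section 3 states the lemmas and derives the theorems. Section 4 describes the statistic used in the positive results, and Section 5 discusses their scope. The lemmas are proved in the Appendix.

## 2 Bayesian Model for Lag Selection

We use the exact stationary likelihood of (1). All parameters may depend on $n$, which is taken sufficiently large. The constants $c,C,C_0>0$ depend only on the number $\kappa$ below.

**Condition 1.** $\sum_l|\phi_l|\le\kappa$ for a fixed $\kappa\in(0,1)$, and $|S|\le n$.

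The first requirement is the stability assumption of [6]. Apart from the margin, it is necessary if the coefficient values are to give a causal model wherever they are placed. Indeed, put positive values at even lags and negative values at odd lags. The autoregressive polynomial then equals $1-\sum_l|\phi_l|$ at $-1$, so it has a root in $[-1,0)$ when the sum is at least one.

A *placement* is a vector $L=(L_1,\dots,L_k)$ of distinct elements of $\{1,\dots,q\}$. Write $a_i=\phi_{L_i}$ and $\vartheta=(\boldsymbol\beta,\sigma,a)$, and let $P_{L,\vartheta}$ be the law of $\mathbf y$.

**Condition 2.** The prior $\Pi$ is supported on Condition 1. Given $|S|=k$, the placement is uniform and independent of $\vartheta$, and the law of $\vartheta$ is invariant under permutations of $a$.

This covers independent inclusion indicators with a common probability, a point-mass spike and any slab, conditioned on Condition 1. It also covers hyperpriors on the inclusion probability, and known $\boldsymbol\beta$ or $\sigma$. Let $f_S$, $P_S$ and $E_S$ denote the density, law and expectation of $\mathbf y$ when the lag set is $S$ and $\vartheta$ is drawn from its conditional prior. By posterior consistency at $S$ we mean $E_S\Pi(S\mid\mathbf y)\to1$.

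The last condition is needed only for the positive results. It places no restriction on $\mathbf X$.

**Condition 3.** $\boldsymbol\beta$ has at most $s$ nonzero entries, where $s$ is known and $s\log(2p)\le\sqrt n$.

## 3 Posterior Consistency and Its Limits

We first express the autocovariance $\gamma$ through additive relations among the lags. A *word* is a pair of finite sequences $(i_1,\dots,i_b;\,j_1,\dots,j_{b'})$ from $\{1,\dots,k\}$. Its entries are *letters*, with sign $+$ in the first sequence and $-$ in the second. Its *length* is $b+b'$, and its *weight* is the product of $|a_i|$ over its letters. Its *value* is

$$
L_{i_1}+\dots+L_{i_b}-L_{j_1}-\dots-L_{j_{b'}}=m\cdot L,
$$

where $m\in\mathbb Z^k$ is the vector of signed letter counts. Expanding the inverse autoregressive polynomial as a geometric series gives

$$
\gamma(h)=\sigma^2\sum_{\text{words of value }h}\ \prod_{\text{letters }i}a_i.\tag{2}
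$$

The words of length $\ell$ have total weight at most $(\ell+1)\kappa^\ell$. The eigenvalues of the error covariance matrix lie in $[\sigma^2/4,\ \sigma^2(1-\kappa)^{-2}]$. We write $\rho(h)=\gamma(h)/\gamma(0)$.

### 3.1 Lags that can be moved

The first lemma shows that every sufficiently long placement has many nearly equivalent competitors.

**Lemma 1.** Let $L_1<\dots<L_k\le q$ be a placement with $k\le n$. Let $1/n\le\delta\le1$, and suppose that

$$
\log L_k\ge C_0\,\delta^{-1/3}\log^2n.
$$

Put $\Lambda=\lfloor L_k^{1/10}\rfloor$. There is a collection $\mathcal P$ of placements, containing at most $k+1$ orderings of any lag set, with the following property. For every $\vartheta$ satisfying Condition 1, at least $\Lambda/2$ members $L'\in\mathcal P$ have a lag set different from that of $L$ and satisfy

$$
\mathrm{KL}(P_{L,\vartheta}\,\|\,P_{L',\vartheta})\le Cn\delta^2.
$$

### 3.2 Lags that cannot be moved

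Fix $\alpha\in\{1/7,1/6\}$ and define

$$
K=\Big\lfloor\frac{n^\alpha}{\log^{13}n}\Big\rfloor,\quad w=3\lceil\log^3n\rceil,\quad k=Kw,\quad \lambda=w^{-3},\quad\varepsilon=\frac\lambda k,\quad W=\Big\lfloor\frac n{50}\Big\rfloor,\quad N=20W.
$$

Then

$$
n\varepsilon^6\ge c\,n^{1-6\alpha}\log^6n.\tag{3}
$$

Let $\mathcal M$ be the class of all $\boldsymbol\phi\in\mathbb R^q$ with at most $k$ nonzero entries, each in $[\varepsilon,2\varepsilon]$. Its members satisfy Condition 1, because their sums are at most $2\lambda$.

Draw $z_{ij}$ independently and uniformly from $\{1,\dots,W\}$, for $0\le i<K$ and $1\le j\le w$. Put $Z_i=\{z_{i1},\dots,z_{iw}\}$ and

$$
S_n=\bigcup_{i=0}^{K-1}(2^iN+Z_i),\qquad\text{so that}\qquad\log\max S_n\ge\frac{n^\alpha}{2\log^{13}n}.\tag{4}
$$

We take $q\ge\max S_n$. Call a set of $k$ positive integers *aligned* if it has the form

$$
S'=\bigcup_{i=0}^{K-1}\zeta_i(u_i+Z_i),\qquad \zeta_i=\pm1,\quad u_i\in\mathbb Z,\quad u_0=N.
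$$

Positivity determines the signs from $u$. Fix one such representation of each aligned set. For $0\le i\le K-2$, say that link $i$ is *broken* if $u_{i+1}\ne2u_i$. Let $r(S')$ be the number of broken links, and put $r(S')=k$ if $S'$ is not aligned. Then $r(S')\ge1$ whenever $S'\ne S_n$.

In the next two lemmas, $\rho$ and $\rho'$ are the autocorrelations of $\boldsymbol\phi$ and $\boldsymbol\phi'$, and $A$ is a nonempty set of integers in $[1,n/2]$. Both statements hold with probability tending to one over the $z_{ij}$, simultaneously for all $q\ge\max S_n$. The first says that the short autocorrelations determine the shape of each cluster.

**Lemma 2.** For every $\boldsymbol\phi'\in\mathcal M$ whose support is not aligned, there is a set $A$ with $|A|\le kw$ such that

$$
\Big|\sum_{h\in A}(\rho(h)-\rho'(h))\Big|\ge\varepsilon^2/30
$$

for every $\boldsymbol\phi\in\mathcal M$ with support $S_n$.

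The second says that longer relations cannot conceal the broken links.

**Lemma 3.** For every $\boldsymbol\phi'\in\mathcal M$ whose support is aligned with $r\ge1$ broken links, there is a set $A$ with $|A|=r$ such that

$$
\sum_{h\in A}(\rho(h)-\rho'(h))\ge r\varepsilon^3
$$

for every $\boldsymbol\phi\in\mathcal M$ with support $S_n$.

Fix $z_{ij}$ for which both lemmas hold. Since $k\varepsilon=w^{-3}$, each $\boldsymbol\phi'\in\mathcal M$ with support $S'\ne S_n$ has a set $A$ and a gap $\Delta$, equal to $\varepsilon^2/30$ or $r\varepsilon^3$, such that

$$
\Big|\sum_{h\in A}(\rho(h)-\rho'(h))\Big|\ge\Delta,\qquad |A|\varepsilon^3\le\Delta\le1,\qquad\frac{\Delta^2}{|A|}\ge r(S')\varepsilon^6.\tag{5}
$$

The residual autocorrelations $\hat\rho$ of Section 4 detect these gaps.

**Lemma 4.** Assume Conditions 1 and 3. If $A$ is a nonempty set of integers in $[1,n/2]$ and $|A|n^{-1/2}\log n\le\Delta\le1$, then

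$$
P\Big(\Big|\sum_{h\in A}(\hat\rho(h)-\rho(h))\Big|>\Delta\Big)\le Ce^{-cn\Delta^2/|A|}+Ce^{-\sqrt n}.
$$

### 3.3 The two exponents

A rule that always reports the same lag set is correct at that set. A limit on individual lag sets must therefore exclude guessing. The first theorem does so by requiring uniform coverage, and the second through the symmetry of the prior.

**Theorem 3.1.**

(a) Let $\Theta$ be a class of parameters satisfying Condition 1 and closed under changing the placement within $\{1,\dots,q\}$. Let $\hat{\mathcal C}(\mathbf y)$ be a collection of lag sets with $P_\theta(S\in\hat{\mathcal C})\ge1-\alpha_0$ for all $\theta\in\Theta$. Then every $\theta\in\Theta$ with $\log\max S\ge n^{1/6}\log^3n$ satisfies

$$
P_\theta(\hat{\mathcal C}=\{S\})\le\alpha_0+C/\log n.
$$

(b) Take $\alpha=1/6$ in (4), and any $q\ge\max S_n$. Let $\Theta$ consist of all parameters with $\boldsymbol\phi\in\mathcal M$ that satisfy Condition 3. There is a confidence set whose coverage tends to one uniformly over $\Theta$. It equals $\{S_n\}$ with probability tending to one, uniformly over the parameters in $\Theta$ with lag set $S_n$.

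*Proof.* (a) Apply Lemma 1 with $\delta=n^{-1/2}/\log n$. By Pinsker's inequality, some $\theta'\in\Theta$ with a different lag set is within total variation distance $C/\log n$ of $\theta$. Coverage at $\theta'$ gives $P_{\theta'}(\hat{\mathcal C}=\{S\})\le\alpha_0$.

(b) Define

$$
\hat{\mathcal C}=\Big\{\operatorname{supp}\boldsymbol\phi':\ \boldsymbol\phi'\in\mathcal M,\ \max_{1\le h\le n/2}|\hat\rho(h)-\rho'(h)|\le\varepsilon^3/3\Big\}.\tag{6}
$$

By (3), Lemma 4 and a union bound, the true $\boldsymbol\phi$ satisfies the inequality in (6) with probability tending to one uniformly. This holds for either value of $\alpha$. On that event, any $\boldsymbol\phi'$ admitted in (6) has $|\rho(h)-\rho'(h)|\le2\varepsilon^3/3$ for $1\le h\le n/2$. If the true support is $S_n$, then (5) forces $\operatorname{supp}\boldsymbol\phi'=S_n$. ∎

**Theorem 3.2.**

(a) Assume Condition 2, with any $q$ and $\mathbf X$. Every lag set $S$ of positive prior probability with $\log\max S\ge n^{1/7}\log^3n$ satisfies

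$$
E_S\Pi(S\mid\mathbf y)\le C/\log^3n.
$$

(b) Take $\alpha=1/7$ in (4), and let $\max S_n\le q\le\exp(n^{1/7})$. Let the prior satisfy Condition 2 and be supported on parameters with $\boldsymbol\phi\in\mathcal M$ that satisfy Condition 3. Suppose it includes lags independently with probability $1/q$, conditioned on $|S|\le k$. Then

$$
E_{S_n}\Pi(S_n\mid\mathbf y)\to1.
$$

*Proof.* (a) Let $L$ list $S$ in increasing order, and apply Lemma 1 with $\delta=n^{-3/7}$. For each $\vartheta$, average the densities of the first $\lceil\Lambda/2\rceil$ placements that the lemma supplies, in a fixed enumeration. Integrate over $\vartheta$ to obtain a density $\bar f$. Joint convexity gives $\mathrm{KL}(f_S\|\bar f)\le Cn^{1/7}$.

By Condition 2, all orderings of a set have the same marginal density, and sets of equal size have equal prior probability. Hence

$$
\frac\Lambda2\,\bar f\le(n+1)\sum_{|S'|=|S|}f_{S'},\qquad\text{and so}\qquad\Pi(S\mid\mathbf y)\le\frac{2(n+1)}{\Lambda}\,\frac{f_S}{\bar f}.
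$$

Since $E_S(\bar f/f_S)=1$, we have $E_S\log^+(f_S/\bar f)\le Cn^{1/7}+1$. Splitting on the event $f_S/\bar f>\sqrt\Lambda$ and using Markov's inequality,

$$
E_S\Pi(S\mid\mathbf y)\le\frac{2(n+1)}{\sqrt\Lambda}+\frac{2(Cn^{1/7}+1)}{\log\Lambda}=O(\log^{-3}n).
$$

(b) Let $\mathcal E$ be the event that $S_n$ belongs to the set (6). As shown above, $P_{S_n}(\mathcal E)\to1$. Bayes' formula gives

$$
E_{S_n}[1-\Pi(S_n\mid\mathbf y)]\le P_{S_n}(\mathcal E^c)+\sum_{S'\ne S_n}\frac{\Pi(S')}{\Pi(S_n)}P_{S'}(\mathcal E).\tag{7}
$$

For $\boldsymbol\phi'$ with support $S'\ne S_n$, the event $\mathcal E$ and (5) imply $|\sum_{h\in A}(\hat\rho(h)-\rho'(h))|>\Delta/2$. Lemma 4 therefore gives

$$
P_{S'}(\mathcal E)\le Ce^{-cn\varepsilon^6r(S')}+Ce^{-\sqrt n}.
$$

The prior ratios of the sets that are not aligned sum to at most $1/\Pi(S_n)\le4q^k$. An aligned set has prior ratio one. It is determined by its broken links and by the value $u_{i+1}\in[-2q,2q]$ after each of them. So at most $(K(4q+1))^r\le q^{2r}$ aligned sets have $r$ broken links. The sum in (7) is thus at most

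$$
Cq^k\big(e^{-cnk\varepsilon^6}+e^{-\sqrt n}\big)+C\sum_{r=1}^Kq^{2r}\big(e^{-cnr\varepsilon^6}+e^{-\sqrt n}\big).
$$

This tends to zero, because $n\varepsilon^6/\log q\to\infty$ by (3), and $k\log q\le n^{2/7}$. ∎

## 4 Estimation procedure

The statistic in Lemma 4 treats the features first and the residuals second, as in [8].

**Stage 1: Removal of features.** Let $\hat{\boldsymbol\beta}$ minimize $\|\mathbf y-\mathbf X\mathbf b\|_2$ over vectors $\mathbf b$ with at most $s$ nonzero entries. Put $\hat{\mathbf e}=\mathbf y-\mathbf X\hat{\boldsymbol\beta}$.

**Stage 2: Matching of short autocorrelations.** For $0\le h\le n/2$, compute

$$
\hat\gamma(h)=\frac1{n-h}\sum_{t=1}^{n-h}\hat e_t\hat e_{t+h},\qquad\hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)},
$$

and report the set (6).

Neither this procedure nor the prior in Theorem 3.2(b) uses the offsets $z_{ij}$ or the doubling structure of $S_n$.

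## 5 Discussion

The negative results hold at every individual lag set, even when the features, the variance and the coefficient values are known up to their order. They restrict the longest active lag. They do not exclude selecting short active lags from a much longer list of candidates.

The positive results concern specially constructed lag sets. They use positive coefficients of comparable size and a cap equal to the true number of lags. We have not shown that a centred Gaussian slab attains the exponent $1/7$. The statements are asymptotic, the logarithmic factors are not optimized, and no efficient algorithm is claimed. The exponents also remain undetermined if Condition 1 is weakened to bounds on the spectral density.

Together, the theorems separate two kinds of inference. The lag set in Theorem 3.1(b) is identified exactly by a uniformly valid confidence set. Yet by Theorem 3.2(a), its expected posterior probability tends to zero under every prior satisfying Condition 2 that gives it positive mass.

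## 6 Appendix: Proofs of the Lemmas

### Proof of Lemma 1

Call a word *visible* at a placement if its value lies in $(-n,n)$. It suffices to find placements $L'$ with the following property:

$(*)$ The words that have different values at $L$ and $L'$, and are visible at one of them, have total weight at most $2\delta$.

Indeed, (2) then gives $\sum_{|h|<n}|\gamma(h)-\gamma'(h)|\le4\delta\sigma^2$. By the eigenvalue bounds, the divergence is at most $C\sigma^{-4}$ times the squared Frobenius distance of the covariance matrices. It is therefore at most $Cn\delta^2$.

Let $S$ be the lag set of $L$. Let $\mathcal P$ contain all increasing placements, and all placements $L+tv$ with $v\in\{0,\pm1\}^k\setminus\{0\}$, $t\ge1$ and $t,2t\notin S-S$. A placement of the second kind has an entry $x\notin S$, and $t=|x-L_i|$ for some $i$. Its lag set and $t$ determine $v$, since $v_i=\pm1$ exactly when $L_i\pm t$ belongs to that set. Hence each set has at most $k+1$ orderings in $\mathcal P$.

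Choose $R=\lceil C\log n\rceil\ge2$ so that words longer than $R$ have total weight at most $\delta/4$. The *mass* of a set $T$ of lags is $\sum_{i\in T}|a_i|$. Put $\eta=c\delta^{1/3}$, with $c$ so small that

$$
\eta^3\sum_{\ell\ge3}(\ell+1)\ell^3\kappa^{\ell-3}\le\delta/4.\tag{8}
$$

The hypothesis gives $\Lambda\ge n^{10}$.

**Step 1: a graph on the lags.** Call a lag *crowded* if the lags within distance $2n$ of it have mass greater than $\eta$. Let $\mathcal Y_0$ consist of $q$ and a maximal set of crowded lags with mutual distances greater than $4n$. Then $|\mathcal Y_0|\le1+1/\eta$, and each crowded lag is within $4n$ of $\mathcal Y_0$. Call a lag *rooted* if it is within $\Lambda$ of a signed sum of at most $R$ elements of $\mathcal Y_0$. Repetitions and the empty sum are allowed.

Given a finite set $\mathcal Y\subset\mathbb Z$, draw an edge between $i$ and $j$ for each relation

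$$
|\zeta L_i+\zeta'L_j+Y|<n,\qquad\zeta,\zeta'\in\{\pm1\},\quad Y\in\mathcal Y.\tag{9}
$$

Loops are allowed. A component $T$ is *balanced* if some $v\in\{\pm1\}^T$ satisfies $\zeta v_i+\zeta'v_j=0$ on all its edges. Such a vector is unique up to sign. Extend it by zero and call it $v^T$. A component is *live* if it is balanced, contains no rooted lag, and has mass at most $\eta$.

**Step 2: moving a live component.** Suppose that, for some $\mathcal Y$ and some live $T$, the words visible at $L$ with $m\cdot v^T\ne0$ have weight at most $\delta$. The lags of $T$ lie in $(\Lambda,q-\Lambda)$, since none is rooted. So $L+tv^T$ has entries in $\{1,\dots,q\}$ for $1\le t\le\Lambda$.

A word with $m\cdot v^T\ne0$ is visible at $L+tv^T$ for at most $2n$ values of $t$. The total weight of all words is bounded, so the visible weight of these words exceeds $\delta$ for only $O(n/\delta)=O(n^2)$ values of $t$. At most $2k^2$ further values have $t$ or $2t$ in $S-S$. The remaining values give at least $\Lambda/2$ members of $\mathcal P$ that satisfy $(*)$ and have lag sets different from $S$. This proves the lemma in this case, so we assume from now on that it never occurs.

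**Step 3: eliminating the live components.** Fix $\mathcal Y$ and a live $T$. The visible words with $m\cdot v^T\ne0$ have weight greater than $\delta$. Discard those longer than $R$ and those with three or more letters in $T$. By (8), weight at least $\delta/2$ remains.

Mark two letters $i,j$ in each remaining word. If it has two letters in $T$, mark both. If it has one, mark that letter $i$ and another letter $j$ that is not crowded. Such a $j$ exists, since otherwise $L_i$ would be rooted, with error at most $n+4nR$.

Let $Y$ be the value of the word left after deleting the marked letters. Adding $Y$ to $\mathcal Y$ creates either an edge leaving $T$ or an edge in $T$ that violates $v^T$. Say that an integer $Y$ with this effect *hits* $T$.

A shortened word of length $\ell$ admits at most $4(\ell+2)^2$ choices of positions and signs for the marked letters. The possible letters $i$ have mass at most $\eta$. Given $i$, the letter $j$ is either in $T$, or is uncrowded with $L_j$ in a prescribed interval of length $2n$. So the possible letters $j$ have mass at most $2\eta$. Therefore

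$$
\frac\delta2\le8\eta^2\sum_{\text{words whose value hits }T}(\text{length}+2)^2\cdot\text{weight}.
$$

The same sum over all words is at most $C$. Normalizing it gives a distribution for $Y$ that does not depend on $T$ and hits each live component with probability at least $c\delta/\eta^2\ge c\eta$. Some $Y$ therefore hits at least a fraction $c\eta$ of the live components.

After this $Y$ is added, each live component is a union of previously live ones. Every component that was hit has either merged with another or ceased to be live. The number of live components thus falls by at least half the number hit. Starting from $\mathcal Y=\emptyset$, none remains after $O(\eta^{-1}\log n)$ additions.

**Step 4: moving all lags together.** Let $\mathcal G$ consist of $\mathcal Y_0$, the final $\mathcal Y$, and one lag from each component of mass greater than $\eta$. Then $|\mathcal G|\le C\delta^{-1/3}\log n$. Every lag has a representation

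$$
2L_i=\sum_{Y\in\mathcal G}\nu_{iY}Y+b_i,\qquad\nu_{iY}\in\mathbb Z,\quad\sum_Y|\nu_{iY}|\le Cn,\quad|b_i|\le3\Lambda.\tag{10}
$$

To see this, follow the relations (9) along a spanning tree starting at $i$. They express each lag in the component as $\pm L_i$ plus a signed sum of at most $k$ elements of $\mathcal Y$, with error at most $kn$. If the component contains a rooted lag or a member of $\mathcal G$, then (10) follows. Otherwise it is unbalanced, and substituting into an edge that violates the signs of the tree gives (10).

Dirichlet's theorem states that, for $d$ real numbers and an integer $Q\ge1$, some integer $1\le\tau\le Q^d$ multiplies each of them to within $1/Q$ of an integer. Apply it to the numbers $Y/L_k$, $Y\in\mathcal G$, with $Q=n^2$. If $C_0$ is large, then $\tau\le\Lambda$. By (10), the integer $v_i$ nearest to $2\tau L_i/L_k$ satisfies

$$
|v_i-2\tau L_i/L_k|\le C/n,\qquad0\le v_i\le2\Lambda,\qquad v_k=2\tau.
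$$

Let $\|m\|_1\le R$ and $1\le t\le\Lambda$. If $|m\cdot L|\le\sqrt{L_k}$, then

$$
|m\cdot v|\le2\Lambda/\sqrt{L_k}+CR/n<1,
$$

so $m\cdot v=0$. Otherwise $|t\,m\cdot v|\le2R\Lambda^2\le\sqrt{L_k}-n$. In that case $m\cdot(L-tv)$ has the sign of $m\cdot L$ and absolute value at least $n$.

Applied to single lags and their differences, this shows that $L-tv$ is positive and increasing. Its last entry is smaller than $L_k$, so it belongs to $\mathcal P$ and has a new lag set. Only words longer than $R$ contribute in $(*)$. All $\Lambda$ of these placements therefore have the required properties. ∎

### Preparation for Lemmas 2 and 3

Put $D_i=\{z_{ij}-z_{ij'}:j\ne j'\}$ and $D=\bigcup_iD_i\subset(-W,W)$. To link $i$ attach the $w/3$ *probes*

$$
h_{ij}=z_{ij}+z_{i,j+w/3}-z_{i+1,j+2w/3},\qquad1\le j\le w/3.
$$

No two probes share a variable. Let $\mathcal H$ be the event that:

- the differences defining $D$ are nonzero and distinct;
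- every equation $d+d'=d''$ among them is an identity in the variables $z_{ij}$;
- the probes are nonzero and have distinct absolute values.

This excludes $O((kw)^3)=O(\sqrt n)$ nontrivial linear equations, each of probability at most $1/W$. Hence $P(\mathcal H)\to1$.

For a member of $\mathcal M$, the total weight of the words of value $h$ is $g(h)=\gamma(h)/\sigma^2$. Since $1\le g(0)\le1+O(\lambda)$, we have $(1-o(1))g\le\rho\le g$ uniformly. We write $g'$ for the same function of $\boldsymbol\phi'$.

### Proof of Lemma 2

Assume $\mathcal H$.

**Step 1: the true autocorrelations.** Let $\boldsymbol\phi\in\mathcal M$ have support $S_n$. Consider words with nonzero value in $[-2W,2W]$. None has length one. Those of length two are the differences within a cluster, one for each element of $D$.

A word of length $\ell$ has value $N\sum\pm2^i$ plus an offset of size at most $\ell W$. For $\ell=3$ the signed sum must vanish, which allows $O(K)$ choices of clusters. These words have weight $O(Kw^3\varepsilon^3)=O(\varepsilon^2/w)$.

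For $\ell\ge4$ the signed sum has at most $2\ell+1$ possible values. Fix that value, the signs, and all but four letters. The number of choices of clusters for the last four letters is at most

$$
\int_0^1\Big|\sum_{i<K}e^{2\pi\sqrt{-1}\,2^ix}\Big|^4dx\le2K^2.
$$

These words therefore have weight at most

$$
\sum_{\ell\ge4}(\ell+1)(2\ell+1)(2\lambda)^{\ell-4}\,2K^2(2w\varepsilon)^4=O(\varepsilon^2/w).
$$

It follows that $(1-o(1))\varepsilon^2\le\rho\le(4+o(1))\varepsilon^2$ on $D$. The sum of $\rho(h)$ over the other $h$ with $0<|h|\le2W$ is $o(\varepsilon^2)$. Also $\rho\ge(1-o(1))\varepsilon$ on $N+Z_0\subset[1,n/2]$.

For $h\in D_i$ put $A_h=\{|h+d|:d\in D\setminus D_i\}$. By $\mathcal H$, this is a subset of $[1,2W]\setminus D$, and it has at most $kw$ elements. The conclusion of the lemma thus holds, with $A$ a singleton or some $A_h$, unless $\boldsymbol\phi'$ satisfies all of the following:

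- (i) $\rho'\ge\varepsilon/2$ on $N+Z_0$;
- (ii) $\varepsilon^2/2\le\rho'\le5\varepsilon^2$ on $D$, and $\rho'(h)\le\varepsilon^2/2$ for the other $h$ with $0<|h|\le2W$;
- (iii) $\sum_{x\in A_h}\rho'(x)\le\varepsilon^2/20$ for all $h\in D$.

We show that (i)–(iii) force its support $S'$ to be aligned.

**Step 2: groups of nearby lags.** By (ii) and positivity, $S'$ has no lag in $[1,2W]$. Moreover, two distinct lags within distance $2W$ must differ by an element of $D$, and so are within distance $W$. Being within distance $2W$ is therefore an equivalence relation on $S'$. Call its classes *groups*.

Fix $x_0$ in a group with at least two elements. Each other member $x$ has $x-x_0=z-z'$ for a unique ordered pair of variables from one cluster. Any two of these differences differ by an element of $D$. By $\mathcal H$, their pairs share the first variable or the second. Distinct ordered pairs with this property all share the same first variable or all share the same second.

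The group is therefore a translate of a subset of $Z_i$ or $-Z_i$, for a unique $i$ that we call its *type*. In particular, a group has at most $w$ lags, and an interval of length $4W$ contains at most $2w$ lags.

Call $i$ *complete* if every element of $D_i$ is a difference of two lags in $S'$. The sizes $n_j\le w$ of the groups of a complete type satisfy $\sum_jn_j(n_j-1)\ge w(w-1)$. Hence $\sum_jn_j\ge w$, with equality only for a single group of size $w$.

**Step 3: every index is complete.** Suppose $b\ge1$ indices are incomplete. Call a lag *loose* if it is not in a group of complete type. Since $|S'|\le Kw$, at most $bw$ lags are loose.

For each incomplete $i$, choose a missing difference $h_i\in D_i$. The words of value $h_i$ have length at least three, and their weight is at least $\varepsilon^2/2$ by (ii).

Consider all words of length at least three that contain a loose letter and have value in $[-2W,2W]$. Once the loose letter and all but one of the others are fixed, the last lag lies in an interval of length $4W$. Their total weight is thus at most

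$$
\sum_{\ell\ge3}(\ell+1)\ell\,(2\varepsilon bw)(4\varepsilon w)(2\lambda)^{\ell-2}=O(b\varepsilon^2/w).
$$

So for some incomplete $i$, the words of value $h_i$ with no loose letter have weight at least $\varepsilon^2/4$.

Order each group cyclically, and replace the first letter of each such word by its successor. This map is injective and reduces weights by at most a factor two. It changes the value to $h_i+d$ with $d\in D\setminus D_i$. Each element of $A_{h_i}$ comes from at most two values of $d$, so

$$
\sum_{x\in A_{h_i}}\rho'(x)\ge(1-o(1))\,\varepsilon^2/16.
$$

This contradicts (iii).

All indices are therefore complete. As $|S'|\le Kw$, the set $S'$ consists of exactly one full group of each type. Finally, the words of length at least two with a given value have weight $O(\lambda\varepsilon)$, since the last letter is determined by the others. So (i) gives $N+Z_0\subset S'$, and $S'$ is aligned. ∎

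### Proof of Lemma 3

Under support $S_n$, each probe $h$ is the value of two words of length three, so $\rho(h)\ge(2-o(1))\varepsilon^3$. Say that $\boldsymbol\phi'$ *imitates* a probe $h$ if $g'(h)>\varepsilon^3/2$.

We show that, with probability tending to one, no aligned model with $r\ge1$ broken links imitates $rw/6$ or more of the $rw/3$ probes on those links. On $\mathcal H$, the absolute values of any $r$ of the remaining probes then form the required set $A$.

**Step 1: an imitated probe constrains one of its variables.** A *formal word* of length $\ell$ is a sequence of $\ell$ signed symbols $\pm(i,j)$. Give it weight $(2\varepsilon)^\ell$ and value $\sum\pm(u_i+z_{ij})$. The formal words of length $\ell$ have total weight $(4\lambda)^\ell$, so all formal words together have weight at most $2$. Absorbing the signs $\zeta_i$ maps the words of an aligned model injectively to formal words of the same value and no smaller weight.

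Put $R=\lceil\log n\rceil$. Formal words longer than $R$ have weight $o(\varepsilon^3)$.

Let $h=z+z'-z''$ be an imitated probe on a broken link $i$. Consider the formal words of value $h$ in which $(z,z',z'')$ have net coefficients $(1,1,-1)$. None has length three, because its value would be $h+2u_i-u_{i+1}\ne h$. A longer one contains these three signed symbols. One further symbol is determined by the rest, since the $2k$ signed symbols have distinct values. Their weight is thus at most

$$
\sum_{\ell\ge4}\ell^3(2\varepsilon)^4(4\lambda)^{\ell-4}=o(\varepsilon^3).
$$

Call a formal word a *witness* for a variable of the probe $h$ if it has length at most $R$, has value $h$, and gives that variable a net coefficient different from its coefficient in $h$. By the preceding bounds, one of $z,z',z''$ has witnesses of total weight at least $\varepsilon^3/9$.

**Step 2: separating the variables.** Suppose at least $rw/6$ probes on broken links are imitated. Take one such variable from each, and retain these variables independently with probability $1/(4R)$.

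Given that a variable is retained, the expected fraction of its witness weight that involves another retained variable is at most $1/4$. With probability at least $1/2$, that fraction is at most $1/2$. Hence there is a set $V$ of $\lceil rw/(48R)\rceil$ variables, from distinct probes, for which the following event holds:

$F(u,V)$: each variable in $V$ has witnesses of total weight at least $\varepsilon^3/18$ that involve no other variable in $V$.

This event is defined for every fixed $u\in\mathbb Z^K$ and every such $V$. Condition on the variables outside $V$, and take $z\in V$. Consider a formal word that avoids $V\setminus\{z\}$ and gives $z$ a coefficient different from that in its probe. It equals the probe for at most one value of $z$.

Since the total weight is at most $2$, at most $36\varepsilon^{-3}\le36\sqrt n$ values of $z$ meet the requirement. These values do not depend on the other variables in $V$. Therefore

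$$
P(F(u,V))\le(36\sqrt n/W)^{|V|}.
$$

There are at most $k^{|V|}$ choices of $V$, and $k\le n^{1/6}$. For fixed $u$, this gives

$$
P\Big(\bigcup_VF(u,V)\Big)\le n^{-rw/(192R)}.\tag{11}
$$

**Step 3: counting the translations.** The value of a formal word of length at most $R$ is $M\cdot u$ plus an offset of size at most $RW$, where $M\in\mathbb Z^K$ and $\|M\|_1\le R$. A probe has size at most $2W$. So $F(u,V)$ depends on $u$ only through the list

$$
\mathcal L(u)=\{(M,\,M\cdot u):\ \|M\|_1\le R,\ |M\cdot u|\le(R+2)W\}.
$$

There are at most $K^r$ choices of the $r$ broken links. Given these and $u_0=N$, the vector $u$ lies in a real affine space of dimension $r$. The equations in $\mathcal L(u)$ cut out an affine subspace of it, and at most $r$ of them suffice to do so. That subspace determines the whole list: a vector $M$ with $\|M\|_1\le R$ is listed exactly when $M\cdot u$ is constant on the subspace and has size at most $(R+2)W$.

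Each equation has at most $(2K+1)^R(2(R+2)W+1)\le n^R$ possibilities, including the trivial equation. Hence at most $K^rn^{Rr}\le n^{2Rr}$ lists arise, however large the translations are. By (11), the total failure probability is at most

$$
\sum_{r\ge1}n^{2Rr-rw/(192R)},
$$

which tends to zero because $w/R^2\to\infty$. ∎

### Proof of Lemma 4

Let $T_h$ be the symmetric matrix with $\mathbf e^TT_h\mathbf e=\sum_{t\le n-h}e_te_{t+h}$. Then $T_0=I$ and $\|T_h\|\le1$. Put $\tilde\gamma(h)=\mathbf e^TT_h\mathbf e/(n-h)$.

At most $(2p)^{2s}\le e^{2\sqrt n}$ subspaces $U$ are spanned by $2s$ or fewer columns of $\mathbf X$. Let $H_U$ be the orthogonal projection on $U$. The Gaussian vector $H_UT_h\mathbf e$ has a covariance matrix of rank at most $3\sqrt n$ and norm at most $C\sigma^2$. A chi-square tail bound and a union bound give

$$
\max_{U,h}\|H_UT_h\mathbf e\|_2^2\le C\sigma^2\sqrt n
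$$

outside an event of probability at most $e^{-\sqrt n}$.

The vector $\mathbf d=\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ lies in one of these subspaces. The least squares property $\|\mathbf e-\mathbf d\|_2\le\|\mathbf e\|_2$ gives $\|\mathbf d\|_2\le2\|H_U\mathbf e\|_2$. Outside the exceptional event, for all $0\le h\le n/2$,

$$
|\hat\gamma(h)-\tilde\gamma(h)|\le\frac2n\big(2\|\mathbf d\|_2\|H_UT_h\mathbf e\|_2+\|\mathbf d\|_2^2\big)\le\frac{C\sigma^2}{\sqrt n}.\tag{12}
$$

The Hanson–Wright inequality [11] states that, for a standard Gaussian vector $\mathbf x$ and a square matrix $B$,

$$
P(|\mathbf x^TB\mathbf x-\operatorname{tr}B|>t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).
$$

Apply it to the centred quadratic form

$$
Q=\sigma^{-2}\sum_{h\in A}\big(\tilde\gamma(h)-\rho(h)\tilde\gamma(0)\big).
$$

The matrices $T_h$ occupy disjoint diagonals, and $\sum_h|\rho(h)|\le C$. After standardizing $\mathbf e$, the matrix of $Q$ therefore satisfies $\|B\|_F^2\le C|A|/n$ and $\|B\|\le C|A|/n$. Since $\Delta\le1$,

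$$
P(|Q|>\Delta/4)\le2e^{-cn\Delta^2/|A|}.
$$

The same inequality, together with (12) and $\gamma(0)\ge\sigma^2$, gives $\hat\gamma(0)\ge\sigma^2/2$ outside a further event of probability at most $2e^{-cn}$. Outside all three events,

$$
\Big|\sum_{h\in A}(\hat\rho(h)-\rho(h))\Big|\le2\Big(\frac\Delta4+\frac{C|A|}{\sqrt n}\Big)\le\Delta,
$$

because $\Delta\ge|A|n^{-1/2}\log n$. ∎
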